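# Normalization Decides Universality in Attention Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Self-attention with identity weights is the standard model of token clustering, and normalization is usually understood to set only the speed of that clustering. We show that it also determines what the model can compute. Under **Pre-LN** and **Peri-LN**, one identity head with no feed-forward layer is universal: at any fixed temperature, a suitable prompt makes the input tokens follow any prescribed flow on the sphere. The flow may depend on the input, which gives universal approximation of sequence-to-sequence maps. The program is stored in the norms of the prompt tokens, which attention never reads. In contrast, **Post-LN**, **Mix-LN**, **nGPT** and **sqrt-scaling** cannot follow arbitrary flows at any prompt length or depth. Neither can **Pre-LN** and **Peri-LN** if the initial norms stay in a fixed range.

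## 1 Introduction

Tokens passing through a deep transformer can be viewed as interacting particles. In the basic model of Geshkovski et al. (2025), the query, key and value matrices equal the identity and tokens are projected onto the sphere, as in **Post-LN**. This system is a gradient flow, and almost every configuration collapses to one cluster (Criscitiello et al., 2024; Polyanskiy et al., 2025).

Karagodin et al. (2025) extended the model to six normalization schemes. They showed that token directions follow a common vector field, divided by a speed factor that depends on the scheme. They also proved clustering results and computed initial and terminal speeds. In the resulting picture, all schemes do the same thing at different rates (Rigollet, 2025). They left open what happens at intermediate depths, and how the trajectories of two schemes compare.

Experiments suggest that more than a rate is involved. Language models develop *massive activations*, which give a few tokens very large norms (Sun et al., 2024). In pre-norm models these tokens barely change across layers and act as implicit parameters (Sun et al., 2026). This leads to our question:

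<p align="center"><em>Does normalization change only how fast tokens move, or also what attention can compute?</em></p>

**Related Work.** Geshkovski et al. (2024) steer ensembles of token distributions by choosing attention and feed-forward weights layer by layer. Furuya et al. (2025) approximate in-context maps, also by choosing weights. Universality through prompts is known for specially constructed transformers (Wang et al., 2023; Petrov et al., 2024). Hsu and Lai (2026) prove it for a random attention layer between affine embedding and decoding maps. Liu et al. (2026) make a fixed transformer simulate others through its input embedding.

Our setting offers none of these resources. There are no weights to choose, each key is a unit vector equal to its value, and the prompt itself moves under the dynamics. We do borrow several ideas. Petrov et al. (2024) use uniformly spread tokens to keep the softmax denominator constant. Bruno et al. (2025) study how attention amplifies perturbations of the uniform state. Our last step uses Lie brackets as in the control of diffeomorphisms and ensembles (Agrachev and Caponigro, 2009; Li and Khaneja, 2009; Agrachev and Sarychev, 2022). The new ingredient is a way to turn initial norms into controls.

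**Our contributions.** We divide the six schemes into two classes.

- **Pre-LN** and **Peri-LN** can follow every flow, including flows that depend on the input (Theorem 3.1). Hence they fit finite datasets and approximate continuous sequence-to-sequence maps (Corollary 1).
- For flows that do not depend on the input, the prompt directions can be drawn at random. Only the norms need to be chosen (Theorem 3.2).
- The other four schemes can follow an autonomous flow only if it preserves volume or is gradient-like. The same holds for **Pre-LN** and **Peri-LN** with initial norms in a fixed range (Theorem 4.1).
- At high temperature, the separation from **Post-LN** is visible in the last layer alone (Theorem 4.2).

## 2 Normalized Attention Dynamics with a Prompt

Fix $d\ge2$ and $\beta>0$. Let $\mathbb S$ be the unit sphere of $\mathbb R^d$, $\sigma$ its uniform probability measure, $\nabla$ the spherical gradient, and $\mathbf P_\theta=I-\theta\theta^\top$. A token $x=r\theta$ has norm $r>0$ and direction $\theta\in\mathbb S$.

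### 2.1 Attention

We take $Q=K=V=I_d$ and omit feed-forward layers. Put
$$\kappa(\theta,p)=e^{\beta(\langle\theta,p\rangle-1)},\qquad G(\theta,p)=\kappa(\theta,p)\,\mathbf P_\theta p=\beta^{-1}\nabla_\theta\kappa(\theta,p).$$
If the directions have empirical distribution $\mu$, the attention vector at $\theta$ is
$$A_\mu(\theta)=\frac1{f_\mu(\theta)}\int\kappa(\theta,p)\,p\,\mu(dp),\qquad f_\mu(\theta)=\int\kappa(\theta,p)\,\mu(dp).$$
Thus $\mathbf P_\theta A_\mu=\nabla f_\mu/(\beta f_\mu)$. By the Funk–Hecke formula, every spherical harmonic $h$ of degree $\ell$ satisfies
$$\int\kappa(\theta,p)h(p)\,\sigma(dp)=\kappa_\ell\,h(\theta),\tag{1}$$
where $\kappa_\ell$ is a positive multiple of the Bessel value $I_{\ell+d/2-1}(\beta)>0$. So for a signed measure $\mu$, the analytic function $f_\mu$ is constant only if $\mu$ is a multiple of $\sigma$.

### 2.2 Normalization

Let $\mu_t$ be the empirical distribution of all directions at depth $t$. Set $B_\mu=A_\mu$ for **Pre-LN** and $B_\mu=A_\mu/|A_\mu|$ for **Peri-LN**. These two schemes read
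$$x^{t+1}=x^t+B_{\mu_t}(\theta^t)\quad\text{(discrete time)},\qquad \dot x=B_{\mu_t}(\theta)\quad\text{(continuous time)}.$$
As shown by Karagodin et al. (2025), in continuous time all six schemes have the form
$$\dot\theta=\frac1{\mathsf s}\,\mathbf P_\theta A_{\mu_t}(\theta).\tag{NA}$$

| Scheme | Speed factor $\mathsf s$ | Initial norms |
|---|---|---|
| **Post-LN** | $1$ | $1$ |
| **sqrt-scaling** | $\sqrt{t+1}$ | $1$ |
| **nGPT** | $\lvert A_{\mu_t}(\theta)\rvert/\alpha_t$, with $\alpha_t>0$ | $1$ |
| **Mix-LN** | $1$ up to a switching depth, then $r$ | $1$ |
| **Pre-LN** | $r$ | arbitrary |
| **Peri-LN** | $r\,\lvert A_{\mu_t}(\theta)\rvert$ | arbitrary |

### 2.3 Prompts and probes

A *prompt* is a finite list of tokens. An *input* $\Theta$ is a list of at most $n$ unit tokens $\theta_j$. The two lists are concatenated, and all tokens evolve together without a mask.

A *probe* is a unit token that obeys the same equation but does not contribute to $\mu_t$. Let $\phi_t^\Theta(\theta)$ be the direction at depth $t$ of the probe started at $\theta$. This is the in-context map of the network. In particular, input token $j$ follows $\phi^\Theta_t(\theta_j)$. In discrete time we interpolate between layers along geodesics.

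The network *tracks* a family of maps $(\psi^\Theta_s)_{s\in[0,1]}$ *within $\varepsilon$* if there is a continuous increasing clock $t(s)$, with $t(0)=0$, such that the dynamics is defined up to depth $t(1)$ and
$$|\phi^\Theta_{t(s)}(\theta)-\psi_s^\Theta(\theta)|\le\varepsilon$$
for all $s$, all $\theta\in\mathbb S$ and all inputs under consideration. The clock does not depend on $\theta$ or $\Theta$.

## 3 Universality of Pre-LN and Peri-LN

### 3.1 Prescribed trajectories

Fix any $p_0\in\mathbb S$ and define the *readout* of an input by
$$a(\Theta)=\sum_jG(p_0,\theta_j)\in p_0^\perp .$$

**Theorem 3.1.** *Let $\mathcal K$ be a compact set of inputs. Let $Y(s,\theta,a)$ be continuous on $[0,1]\times\mathbb S\times a(\mathcal K)$, tangent to $\mathbb S$ at $\theta$, and uniformly Lipschitz in $\theta$. Define $\psi^\Theta_s$ by*
$$\partial_s\psi^\Theta_s=Y\big(s,\psi^\Theta_s,a(\Theta)\big),\qquad\psi_0^\Theta=\mathrm{id}.$$
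*Consider **Pre-LN** or **Peri-LN**, in discrete or continuous time. For every $\varepsilon>0$ there is one prompt, with all norms at least $1$, for which the network tracks $\psi^\Theta$ within $\varepsilon$ for all $\Theta\in\mathcal K$.*

When the readout separates the inputs, each token of each input can be given its own trajectory.

**Corollary 1.** *Under **Pre-LN** or **Peri-LN**, each of the following is achieved by a single prompt, to any uniform accuracy.*

*(i) Finite datasets. Let $d\ge3$. Take finitely many inputs, none a permutation of another, each with distinct tokens. Assign to every token of every input an arbitrary continuous curve in $\mathbb S$ starting at that token. Then all these tokens follow their curves on a common clock.*

*(ii) Sequence-to-sequence maps. Let $d\ge n(k+1)+1$. Embed $(u_1,\dots,u_n)\in([0,1]^k)^n$ by placing $(u_j,1)/|(u_j,1)|$ in the $j$th block of $k+1$ coordinates of token $j$, with zeros elsewhere. Then the final directions of the input tokens approximate any given continuous map $([0,1]^k)^n\to\mathbb S^n$.*

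For example, the input tokens can nearly collapse, separate again, and repeat this as often as we like. So the intermediate regime of these two schemes obeys no general law at the level of individual tokens. This is compatible with the clustering theorems, which concern $t\to\infty$. It is also not a measure-zero effect: by continuity at finite depth, it persists on an open set of prompts.

### 3.2 Random directions

Norms enter (NA) only through the speed factors. The next result shows that speed regulation alone can carry the program.

**Theorem 3.2.** *In the setting of Theorem 3.1, suppose that $Y$ does not depend on $a$, and fix $\varepsilon>0$. Draw $N$ prompt directions independently from $\sigma$. With probability tending to one as $N\to\infty$, they can be given norms for which the network tracks $\psi$ within $\varepsilon$ for all inputs.*

### 3.3 The mechanism

A token of norm $R$ stays in place until a depth of order $R$, so its norm acts as a release time. We start from a nearly isotropic prompt, whose tangential forces cancel. When a batch of tokens is released, it leaves a hole in the isotropic background and is repelled by that hole. The batch and the hole form a growing dipole, oriented by the field present at the moment of release.

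Each batch is much larger than the previous one. It therefore reads the previous field at one point, amplifies it, and takes over. The first batch reads the input. We show that this relay can place the dipole anywhere with any orientation, and that dipole flows generate all flows. The proofs are in Appendices A and B.

## 4 Rigidity without massive norms

In this section time is continuous. Let $J$ generate rotations of the $(e_1,e_2)$-plane.

### 4.1 Trajectories

**Theorem 4.1.** *Fix an input, a smooth vector field $Y$ on $\mathbb S$, and $R\ge1$. Consider any of the six schemes, with all initial norms in $[1/R,R]$. Suppose that for every $\varepsilon>0$ some prompt makes the network track the flow $(e^{sY})_{s\in[0,1]}$ within $\varepsilon$. Then at least one of the following holds:*

*(a) $\operatorname{div}Y=0$;*

*(b) there is a nonconstant analytic $f$ such that $Y$ is a nonnegative multiple of $\nabla f$ at every point where $\nabla f\ne0$.*

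The hypothesis on norms is automatic for **Post-LN**, **sqrt-scaling**, **nGPT** and **Mix-LN**. No bound is placed on the prompt length or the depth.

The field $Y(\theta)=(2+\langle\theta,e_1\rangle)J\theta$ satisfies neither condition. Its divergence is $\langle e_1,J\theta\rangle\not\equiv0$. Under (b), $f$ would strictly increase around the closed orbit through any point where $Y\ne0$ and $\nabla f\ne0$.

Together, Theorems 3.1 and 4.1 classify the six schemes: *a scheme tracks every flow exactly when it retains the initial norms and their range is unrestricted.* They also bear on the comparison of schemes. In our **Pre-LN** construction every speed factor is at least that of **Post-LN**, yet no **Post-LN** prompt or clock reproduces the resulting flow.

### 4.2 The last layer

The next result places no constraint on intermediate layers. Consider the four one-token inputs $\pm e_1,\pm e_2$. The task is to apply the identity to the sphere if the sign is positive, and the half-turn $e^{\pi J}$ if it is negative. Call these maps $\psi^\Theta$.

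**Theorem 4.2.** *There is $\beta_0=\beta_0(d)>0$ such that for each $\beta\in(0,\beta_0]$, under **Post-LN** or **sqrt-scaling**,*
$$\inf_{\text{prompt}}\ \inf_{T\ge0}\ \max_{\Theta\in\{\pm e_1,\pm e_2\}}\|\phi_T^\Theta-\psi^\Theta\|_\infty>0 .$$
*Under **Pre-LN** or **Peri-LN** this infimum is zero for every $\beta>0$.*

The proofs are in Appendices C and D.

## 5 Limitations

**Theoretical limitations.** The impossibility results concern continuous time and the map $\phi_t^\Theta$ on the whole sphere. They do not decide whether **Post-LN** can fit every finite dataset. Theorem 4.1 holds at all temperatures, but Theorem 4.2 is proved only for small $\beta$. In Theorem 3.1 the flow sees the input through $d-1$ numbers, which is why Corollary 1(ii) needs width proportional to the input size. The steered tokens form a small fraction of the whole sequence.

**Practical limitations.** These are existence results for continuous prompts in exact arithmetic. Batch sizes grow geometrically. For a fixed release schedule, the norms and depth in Theorem 3.1 are exponential in the prompt length. We do not claim that trained models use this construction, and we do not treat causal masks or feed-forward layers.

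## A Proofs of Theorems 3.1 and 3.2

### A.1 Proof outline

The proof is a chain of four approximations.

1. Long prompts approximate a finite system with release times (Lemma 1).
2. That system approximates any sequence of elementary operations, called pulses (Lemma 2).
3. Pulses approximate any sequence of dipole flows (Lemma 3).
4. Dipole flows approximate the target (Lemma 4).

Parameters are chosen in the reverse order, so in each limit the parameters of the later lemmas are fixed.

A *motion* is a continuous path of continuous maps $\mathbb S\times\mathcal K\to\mathbb S$ starting at $(\theta,\Theta)\mapsto\theta$. Motions *converge* if they converge uniformly after changes of clock that do not depend on $(\theta,\Theta)$. This is convergence in the Fréchet distance, so pauses are irrelevant and a limit of limits is a limit. By uniform continuity, performing one motion after another respects convergence. All estimates below are uniform over $\Theta\in\mathcal K$.

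### A.2 Norms as release times

Fix sites $p_1,\dots,p_L\in\mathbb S$, positive integers $m_1,\dots,m_L$, times $0=\tau_1<\dots<\tau_{L+1}$, a Lipschitz tangent field $F_*$, and $\omega\in\{0,1\}$. The *release system* is
$$
\begin{gathered}
F_\tau=F_*+\omega\sum_jG(\cdot,\theta_j(\tau))+\sum_{k=1}^Lm_k\big[G(\cdot,q_k(\tau))-G(\cdot,p_k)\big],\\
\frac{dq_k}{d\tau}=\mathbf 1_{\tau>\tau_k}F_\tau(q_k),\qquad q_k(0)=p_k,\qquad\frac{d\theta}{d\tau}=F_\tau(\theta).
\end{gathered}\tag{2}
$$
The last equation governs both probes and input tokens.

Let $c_\beta=\int\kappa(\theta,p)\langle\theta,p\rangle\,\sigma(dp)>0$. By symmetry $B_\sigma(\theta)=\lambda\theta$ for a constant $\lambda\in(0,1]$.

**Lemma 1.** *Consider lists of $N\to\infty$ directions $y_i$ and integers $b=b_N=o(N)$. Suppose that either $b\equiv1$ and $\omega=1$, or $b\to\infty$ and $\omega=0$. Assume that:*

*(i) the empirical distribution of the $y_i$ converges weakly to $\sigma$;*

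*(ii) $b^{-1}\sum_iG(\cdot,y_i)\to F_*$ uniformly;*

*(iii) there are $L$ disjoint batches, the $k$th consisting of $bm_k$ directions that converge uniformly to $p_k$.*

*Put $\Lambda=c_\beta N/b$. Give the tokens of batch $k$ norm $e^{\Lambda\tau_k}$, and all other prompt tokens norm $N^2e^{\Lambda\tau_{L+1}}$. Then, in the clock $\tau=\Lambda^{-1}\log(1+\lambda t)$, the motion of the probes converges on $[0,\tau_{L+1}]$ to that of (2). This holds for **Pre-LN** and **Peri-LN**, in discrete and continuous time.*

*Proof. Step 1. The background is frozen.* We have $|B|\le1$, and the depth is $O(e^{\Lambda\tau_{L+1}})$. So prompt directions outside the batches move by $O(N^{-2})$. Only $o(N)$ other tokens exist. Hence $\mu_t\to\sigma$ and $B_{\mu_t}(\theta)=\lambda\theta+o(1)$, uniformly in $t$ and $\theta$. In particular, the dynamics stays defined, and a token of initial norm $R\ge1$ has
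$$r(t)=(1+o(1))(R+\lambda t).$$

*Step 2. The tangential field.* Let $F^N_t=b^{-1}\sum G(\cdot,y)$, summed over the current directions $y$ of all tokens. By Step 1, (ii) and (iii),
$$F^N_t=F_*+\omega\sum_jG(\cdot,\theta_j(t))+\frac1b\sum_k\sum_{i\in\text{batch }k}\big[G(\cdot,y_i(t))-G(\cdot,p_k)\big]+o(1).\tag{3}$$
Thus $F_t^N$ is bounded. For both schemes $B$ is a positive multiple of $A$, so
$$\mathbf P_\theta B_{\mu_t}(\theta)=\langle\theta,B_{\mu_t}(\theta)\rangle\frac{\sum_yG(\theta,y)}{\sum_y\kappa(\theta,y)\langle\theta,y\rangle}=\frac\lambda\Lambda\big(F_t^N(\theta)+o(1)\big).$$

*Step 3. Change of clock.* In continuous time we obtain
$$\frac{d\theta}{d\tau}=\gamma_R(\tau)F^N_t(\theta)+o(1),\qquad\gamma_R=\frac{1+\lambda t}{R+\lambda t}.\tag{4}$$

In discrete time, $\theta^{t+1}$ is the normalization of $\theta^t+\xi$, where $\xi=\mathbf P_\theta B/(r+\langle\theta,B\rangle)=O(1/\Lambda)$. Therefore
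$$\theta^{t+1}-\theta^t=\frac{\lambda\,(F_t^N(\theta^t)+o(1))}{\Lambda\,(R+\lambda(t+1))}.$$
The corresponding increment of $\tau$ is $\Lambda^{-1}\log\frac{1+\lambda(t+1)}{1+\lambda t}=O(1/\Lambda)$. Interpolating at constant speed in $\tau$ gives (4) again, now with
$$\frac{1+\lambda t}{R+\lambda(t+1)}\le\gamma_R\le\frac{1+\lambda(t+1)}{R+\lambda(t+1)}.$$

In both cases $0\le\gamma_R\le1$. For $R=e^{\Lambda\tau_k}$, it converges to $\mathbf 1_{\tau>\tau_k}$ almost everywhere, hence in $L^1$. Probes and input tokens have $R=1=e^{\Lambda\tau_1}$.

*Step 4. Conclusion.* Let $e(\tau)$ be the largest distance from a batch token, input token or probe to its counterpart in (2). By (3) and (4), $e(\tau)\le o(1)+C\int_0^\tau e$. Grönwall's inequality finishes the proof. ∎

### A.3 Pulses

A batch repelled by its hole at $p$ follows $\dot q=-G(q,p)$. Write $q=\cos\eta\,p+\sin\eta\,v$ with $v\perp p$ a unit vector. Then $v$ is constant and
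$$\dot\eta=\zeta(\eta):=e^{\beta(\cos\eta-1)}\sin\eta .$$
Define
$$\chi(\eta)=\eta\exp\int_0^\eta\Big(\frac1{\zeta(u)}-\frac1u\Big)du .$$
This function is odd and analytic on $(-\pi,\pi)$. It satisfies $\chi'(0)=1$, $\chi'\zeta=\chi$ and $\chi(\pi^-)=\infty$. So $z=\chi(\eta)v$ is a smooth chart from $\mathbb S\setminus\{-p\}$ onto $p^\perp$, in which the equation becomes $\dot z=z$.

Let $Q_p$ be the inverse chart. For $z\perp p$ define
$$H_{p,z}(\theta)=G(\theta,Q_p(z))-G(\theta,p),\qquad D_{p,z}(\theta)=\kappa(\theta,p)\,\mathbf P_\theta\big(z+\beta\langle\theta,z\rangle p\big).$$
The *dipole* $D_{p,z}$ is the derivative of $G(\theta,p)$ with respect to $p$ in the direction $z$. We have
$$H_{p,z}=D_{p,z}+O(|z|^2),\qquad H_{p,z}(p)=\zeta(\eta)v=z+O(|z|^3).\tag{5}$$
The second error is cubic because $\zeta$ and $\chi$ are odd. This is what will let the readout survive many releases.

A *pulse* with site $p$ and gain $h>0$ acts on a current field $F$ as follows. It reads $w=F(p)$, moves all probes by
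$$\frac{d\theta}{ds}=s^{-1}H_{p,sw}(\theta),\qquad0\le s\le h,\tag{6}$$
and replaces $F$ by $H_{p,hw}$. The right side of (6) extends smoothly to $s=0$.

**Lemma 2.** *Fix pulses $(p_k,h_k)_{k\le L}$. In (2), take $m_k=m^k$ and $\tau_{k+1}=\tau_k+m^{-k}\log(mh_k)$. As $m\to\infty$, the motion converges to the one produced by these pulses from the initial field $F_0$.*

*Proof.* We show by induction on $k$ that $m^{-k}F_{\tau_{k+1}}$ converges uniformly to the field after $k$ pulses, and that the motion on $[\tau_k,\tau_{k+1}]$ converges to the $k$th pulse. For $k=0$ the field is exactly $F_0$.

Drop the index $k$ from $p,h,q$. Put $u=m^k(\tau-\tau_k)$ and $s=e^u/m\in[1/m,h]$. Later batches have not moved, so
$$m^{-k}F_\tau=G(\cdot,q)-G(\cdot,p)+m^{-1}E_u ,$$
where $m^{k-1}E_u$ collects $F_*$, the input and the earlier batches. The field $E_u$ is bounded and Lipschitz, uniformly in $m$. Moreover, $\|E_u-E_0\|_\infty$ is at most a constant times the largest displacement of a moving point since $u=0$. By induction $E_0(p)=w+o(1)$, where $w$ is the vector read by the $k$th pulse.

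Write $q=Q_p(z)$. Since $G(q,q)=0$,
$$\frac{dz}{du}=z+\frac{g(u)}m,\qquad g(u)=DQ_p(z)^{-1}E_u(q),\qquad z(0)=0.$$
Hence $z(u)=s\int_0^ue^{-u'}g(u')\,du'$.

Work up to the first time at which $|z|=h|w|+1$, if there is one. Then $g$ is bounded, so $z=O(s)$. Every moving point has speed $O(s)$ in the time $u$, and has therefore moved by $O(s)$. It follows that $g(u)=w+o(1)+O(s)$. Substituting,
$$z=s\big[(1-e^{-u})w+o(1)+O(u/m)\big]=sw+o(1)\,s+O(1/m).$$
So for large $m$ the bound $h|w|+1$ is never reached. At $s=h$ we get $m^{-k}F_{\tau_{k+1}}\to H_{p,hw}$.

Finally, a probe satisfies
$$\frac{d\theta}{ds}=s^{-1}H_{p,sw}(\theta)+o(1)+O\Big(\frac1{ms}\Big).$$
The error has integral $o(1)+O(m^{-1}\log m)$ over $[1/m,h]$. Grönwall's inequality gives convergence to (6). ∎

### A.4 Moving the dipole

From now on $w=F_0(p_0)=F_*(p_0)+\omega\,a(\Theta)$. This vector depends on the input. Sites and gains do not.

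**Lemma 3.** *Let $O_1,\dots,O_l$ be orthogonal matrices and $T_1,\dots,T_l\ge0$. The motion that follows $D_{O_ip_0,\,O_iw}$ for time $T_i$, for $i=1,\dots,l$ in turn, is a limit of motions produced by pulses from $F_0$.*

*Proof. Step 1. Rescaling.* The pulse $(p,h)$ acts on $cF$ as the pulse $(p,ch)$ acts on $F$. We may therefore multiply the current field by any positive constant.

*Step 2. Running one dipole.* Let $\mathsf I(p,T)$ be the operation that reads $v=F(p)$, follows $D_{p,v}$ for time $T$, and replaces $F$ by $D_{p,v}$.

For $T>0$, apply the pulse $(p,T/M)$ and then $M-1$ pulses $(p,1)$. The successive fields are $H_{p,z_i}$. By (5), $z_1=Tv/M$ and $z_{i+1}=z_i+O(|z_i|^3)$. Thus $z_i=Tv/M+O(M^{-2})$ for all $i\le M$.

Each pulse moves a probe by $(T/M)D_{p,v}(\theta)+O(M^{-2})$, along a path of length $O(1/M)$. So the motion converges to the flow of $D_{p,v}$, and $M/T$ times the final field converges to $D_{p,v}$. The case $T=0$ follows by letting $T\downarrow0$.

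These limits are uniform over bounded sets of fields, and $\mathsf I(p,T)$ depends continuously on $F(p)$. Hence every finite sequence of these operations is a limit of pulses.

*Step 3. Changing its position.* Say that the field is *in position $O$* if it equals $D_{Op_0,Ow}$. The operation $\mathsf I(p_0,0)$ puts $F_0$ in position $I$. Since $D_{p,v}(p)=v$, the operation $\mathsf I(Op_0,T)$ runs the dipole in position $O$ and leaves it there. It remains to pass between any two positions without moving the probes.

The operation $\mathsf I(p',0)$ turns $D_{p,v}$ into $D_{p',v'}$, where $v'=D_{p,v}(p')$. We use two choices of $p'$.

First let $p'=\cos\delta\,p+\sin\delta\,e$, with $e\perp p$ a unit vector. Let $\mathcal R_\delta$ be the rotation of the $(p,e)$-plane taking $p$ to $p'$. Direct substitution gives
$$D_{p,v}(p')=\kappa(p',p)\,v\quad(v\perp p,e),\qquad D_{p,e}(p')=\kappa(p',p)(\cos\delta-\beta\sin^2\delta)\,\mathcal R_\delta e .$$
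By linearity $v'=\mathcal R_\delta v+O(\delta^2|v|)$ for all $v\perp p$. Taking $O(1/\delta)$ such steps and letting $\delta\to0$, we pass from position $O$ to $O\mathcal R$, for any rotation $\mathcal R$ of a plane containing $p_0$.

Next let $p'=-p$. Then $v'=e^{-2\beta}v$. After rescaling, we pass from $O$ to $O(I-2p_0p_0^\top)$.

Every reflection has the form $\mathcal R(I-2p_0p_0^\top)\mathcal R^{-1}$, and reflections generate the orthogonal group. So every position can be reached from every other. ∎

### A.5 Dipoles generate all flows

**Lemma 4.** *Let $\mathcal W\subset p_0^\perp\setminus\{0\}$ be compact. Let $Y(s,\theta,w)$ be a continuous tangent field, uniformly Lipschitz in $\theta$. Its flow is a limit, uniformly in $w\in\mathcal W$, of the motions in Lemma 3.*

*Proof.* Let $\mathcal L$ be the set of smooth tangent fields $X(\theta,w)$ such that the flows of $X$ and $-X$, on every bounded time interval, are such limits.

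The Trotter product formula shows that $\mathcal L$ is a vector space. The commutator product formula shows that it is closed under Lie brackets in $\theta$. Both formulas converge as motions: with $M$ cycles, the excursion within a cycle is $O(M^{-1})$ or $O(M^{-1/2})$, respectively. By Grönwall's inequality, $\mathcal L$ contains every smooth field that is a uniform limit of its elements on $\mathbb S\times\mathcal W$.

Below, $x(\theta)=\langle\theta,e\rangle$ for a unit vector $e$. Thus $|\nabla x|^2=1-x^2$ and $\nabla^2x=-x\,\mathrm{Id}$.

*Step 1. Gradients with linear coefficients.* Fix $p$. Then $D_{p,Uw}\in\mathcal L$ for every isometry $U:p_0^\perp\to p^\perp$, since both $U$ and $-U$ extend to orthogonal matrices taking $p_0$ to $p$. Isometries span all linear maps. So $l(w)D_{p,v}\in\mathcal L$ for every linear form $l$ and every $v\perp p$.

Integrating along a curve from $p'$ to $p$ gives $l(w)[G(\cdot,p)-G(\cdot,p')]\in\mathcal L$. Averaging over $p'\sim\sigma$ gives $l(w)G(\cdot,p)\in\mathcal L$. By (1), $l(w)\nabla h\in\mathcal L$ for every spherical harmonic $h$. Harmonics span a dense subspace of $C^1(\mathbb S)$, so $l(w)\nabla g\in\mathcal L$ for all smooth $g$.

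*Step 2. Polynomial coefficients.* Suppose $P(w)\nabla g\in\mathcal L$ for all smooth $g$. For a smooth function $h$ of one variable, $h(x)\nabla x$ is a gradient, so
$$\big[\,l\,\nabla x,\;P\,h(x)\nabla x\,\big]=lP\,h'(x)(1-x^2)\nabla x\in\mathcal L .$$
Choose $h'(x)=jx^{j-1}/(1-x^2+\delta)$. Since $|\nabla x|=\sqrt{1-x^2}$, this field differs from $lP\,\nabla(x^j)$ by $O(\sqrt\delta)$. Powers of linear forms span all polynomials, so $lP\,\nabla g\in\mathcal L$ for all smooth $g$.

By induction, $P\nabla g\in\mathcal L$ for every polynomial $P$ without constant term. As $0\notin\mathcal W$, these polynomials are dense in $C(\mathcal W)$ by the Stone–Weierstrass theorem. So $P\nabla g\in\mathcal L$ for every smooth $P$, including $P=1$.

*Step 3. Arbitrary fields.* We have
$$P\,\nabla\langle\nabla x,\nabla g\rangle-[\nabla x,P\nabla g]=2P\,\nabla^2x\,\nabla g=-2Px\nabla g .$$
Hence $Pg\nabla x=P\nabla(xg)-Px\nabla g\in\mathcal L$. Every smooth tangent field $X(\theta)$ equals $\sum_i\langle X,e_i\rangle\nabla x_i$, where $x_i=\langle\theta,e_i\rangle$. So $P(w)X(\theta)\in\mathcal L$.

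Finally, approximate $Y$ uniformly by fields that are piecewise constant in $s$, with values that are finite sums of such products. Grönwall's inequality, with the Lipschitz constant of $Y$, gives convergence of the flows. ∎

### A.6 Proof of Theorem 3.1

Take $b=\omega=1$. Pick a unit vector $p'\perp p_0$ and set $F_*=c\,G(\cdot,p')$. Choose the integer $c$ so large that $\mathcal W=F_*(p_0)+a(\mathcal K)$ avoids $0$. Since $a=w-F_*(p_0)$, we may view $Y$ as a function of $w$. Lemmas 4, 3 and 2 give a release system whose motion is within $\varepsilon/2$ of $\psi$. It remains to find directions satisfying the hypotheses of Lemma 1.

A spherical $\ell$-design is a finite list of points over which every polynomial of degree at most $\ell$ has the same average as under $\sigma$. Bondarenko et al. (2013) prove that $\mathbb S$ carries an $\ell$-design with $M$ points for every $M\ge C_d\ell^{d-1}$. Take $M=\lceil C_d\ell^{d-1}\rceil$.

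By Taylor's formula, $G(\theta,\cdot)$ is within $\beta^\ell/\ell!$ of a polynomial of degree $\ell$. Also $\int G(\theta,p)\,\sigma(dp)=0$. Therefore
$$\sup_\theta\Big|\sum_{y\in\text{design}}G(\theta,y)\Big|\le\frac{2M\beta^\ell}{\ell!}\longrightarrow0\qquad(\ell\to\infty).$$

For each $k$, take $m_k$ copies of the design, rotated to contain $p_k$. Put one point at $p_k$ from each copy into batch $k$. Add $c$ further tokens at $p'$. As $\ell\to\infty$, conditions (i)–(iii) hold, and Lemma 1 completes the proof. ∎

### A.7 Proof of Theorem 3.2

Take $b=\lceil\sqrt N\rceil$ and $\omega=0$, and let $F^N=b^{-1}\sum_iG(\cdot,y_i)$. Fix $\delta>0$. There is $C_\delta$ such that, for large $N$, the following hold together with probability at least $1-\delta$.

- Every cap has empirical mass within $N^{-1/3}$ of its $\sigma$-measure. This is the Vapnik–Chervonenkis inequality for half-spaces.
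- $\|F^N\|_{C^2}\le C_\delta$. Indeed, the summands are independent, centered and smooth, so each Sobolev norm of $F^N$ has bounded second moment.
- $|F^N(p_0)|\ge1/C_\delta$, by the central limit theorem.

Suppose that for infinitely many $N$ some realization with these properties admits no suitable norms. Along a subsequence, $F^N\to F_*$ in $C^1$, with $F_*(p_0)\ne0$. Lemmas 4, 3 and 2, with $\mathcal W=\{F_*(p_0)\}$, give a release system whose motion is within $\varepsilon/2$ of $\psi$.

The first property gives condition (i). It also shows that every cap of measure $N^{-1/4}$ contains at least $N^{3/4}/2$ directions for large $N$. So we can select batches satisfying (iii). Lemma 1 now provides suitable norms, a contradiction. Since $\delta$ was arbitrary, the theorem follows. ∎

## B Proof of Corollary 1

*Step 1. Following disjoint curves.* Suppose $a$ is injective on $\mathcal K$. Let $\gamma_j(s,\Theta)\in\mathbb S$ be continuous, with $\gamma_j(0,\Theta)=\theta_j$, and pairwise distinct for each $(s,\Theta)$. By compactness they are continuous functions of $(s,a)$. Take $\varepsilon<1$ so small that they are always more than $6\varepsilon$ apart.

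Let $\varrho$ be a Lipschitz cutoff equal to $1$ on $[0,2\varepsilon]$ and to $0$ beyond $3\varepsilon$. Set
$$Y=\Gamma\sum_j\varrho(|\theta-\gamma_j|)\,\mathbf P_\theta\gamma_j .$$
Choose curves $\tilde\gamma_j$ in $\mathbb S$ within $\varepsilon/4$ of $\gamma_j$, with uniformly bounded $s$-derivatives. When $|\theta-\tilde\gamma_j|=\varepsilon$,
$$\langle Y,\tilde\gamma_j\rangle\ge\Gamma\,|\mathbf P_\theta\tilde\gamma_j|\,\big(|\mathbf P_\theta\tilde\gamma_j|-\varepsilon/4\big)\ge\Gamma\varepsilon^2/4 .$$
So for large $\Gamma$ the trajectory from $\theta_j$ stays within $\varepsilon$ of $\tilde\gamma_j$. By Theorem 3.1, the input tokens follow the curves $\gamma_j$ within $3\varepsilon$.

*Step 2. Part (i).* For two inputs of the dataset, let $\nu$ be the difference of their counting measures. Then $a(\Theta)-a(\Theta')=\beta^{-1}\nabla f_\nu(p_0)$. Since $\nu$ is nonzero and atomic, the analytic function $f_\nu$ is nonconstant. So almost every $p_0$ makes $a$ injective on the dataset. As $\dim\mathbb S\ge2$, a small perturbation that fixes the starting points removes all collisions between the curves of one input. Step 1 applies.

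*Step 3. Part (ii).* Take $p_0=e_d$, which is orthogonal to all embedded tokens. Then $a(\Theta)=e^{-\beta}\sum_j\theta_j$. This is injective because the blocks are disjoint.

Since $nk<d-1$, transversality lets us approximate the target by a map with pairwise distinct components. The space of $n$ distinct points of $\mathbb S$ is path connected, and the cube is contractible. So the embedding and the perturbed target are homotopic in this space. Apply Step 1 to the homotopy. ∎

## C Proof of Theorem 4.1

Write $\psi_s=e^{sY}$. Take a sequence of prompts, indexed by $\nu$, with errors tending to zero. Let $t_\nu$ be their clocks and $\mu^\nu_t$ their distributions of directions. We pass to subsequences freely. The Wasserstein distance $W_1$ makes the probability measures on $\mathbb S$ a compact space, and $\mu\mapsto f_\mu$ is Lipschitz from this space into $C^2$.

*Step 1. A criterion for (b).* Suppose there are $s_\nu\to s_*<1$ and $\mu\ne\sigma$ such that
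$$\lim_{h\downarrow0}\ \limsup_\nu\ \sup_{s\in[s_\nu,s_\nu+h]}W_1\big(\mu^\nu_{t_\nu(s)},\mu\big)=0.\tag{7}$$
We claim that (b) holds with $f=f_\mu$.

Let $\nabla f(y)\ne0$, and let $\mathcal C\subset\mathbb R^d$ be a closed convex cone with $\nabla f(y)$ in its interior. Consider the probe started at $\psi_{s_*}^{-1}(y)$. By (NA), its velocity is a positive multiple of $\nabla f_{\mu_t^\nu}$. For small $h$ and large $\nu$, this velocity lies in $\mathcal C$ for all $s\in[s_\nu,s_\nu+h]$.

Integrating and letting $\nu\to\infty$ gives $\psi_h(y)-y\in\mathcal C$. Hence $Y(y)\in\mathcal C$. Shrinking $\mathcal C$ to a ray proves the claim.

*Step 2. The four schemes with unit initial norms.* Every token follows the probe with the same starting point. If $\mu_0^\nu\to\mu_0$, it follows that $\mu^\nu_{t_\nu(s)}\to(\psi_s)_\#\mu_0$ uniformly in $s$. If this limit differs from $\sigma$ for some $s<1$, then (7) holds. Otherwise $\psi_s$ preserves $\sigma$, which gives (a).

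*Step 3. **Pre-LN** and **Peri-LN** away from $\sigma$.* From now on, constants may depend on $R$. There is $\delta_0>0$ such that $W_1(\mu,\sigma)\le\delta\le\delta_0$ implies
$$\|B_\mu-\lambda\,\mathrm{id}\|_{C^1}\le C\delta,\qquad\lambda/2\le\dot r\le1.\tag{8}$$

Suppose that, along a subsequence and for a fixed $\delta\in(0,\delta_0]$, we have $W_1(\mu_t^\nu,\sigma)\ge\delta$ at some $t\le t_\nu(1/2)$. Let $t^*=t_\nu(s_\nu)$ be the first such time. We may assume $s_\nu\to s_*$ and $\mu^\nu_{t^*}\to\mu\ne\sigma$.

By (8) and the bound on initial norms, all tokens and probes have norms comparable to $1+t^*$ at time $t^*$. Since $|\dot x|\le1$, all directions move by $O(\eta)$ during $[t^*,t^*+\eta(1+t^*)]$, for small $\eta$.

Choose $y$ with $\nabla f_\mu(y)\ne0$ and follow the probe from $\psi_{s_*}^{-1}(y)$. On that interval, the component of its velocity along $\nabla f_\mu(y)$ is at least $c/(1+t^*)$. Here we use $|A|\le1$ for **Peri-LN**. So the probe moves by at least $c\eta$.

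On the other hand, tracking allows it to move by at most $Ch+o(1)$ while $s\in[s_\nu,s_\nu+h]$. Therefore, for small $h$,
$$t_\nu(s_\nu+h)-t^*\le(Ch+o(1))(1+t^*).$$
All directions move by $O(h)+o(1)$ in this time. So (7) holds, and (b) follows.

*Step 4. **Pre-LN** and **Peri-LN** near $\sigma$.* In the remaining case,
$$\delta_\nu:=\sup_{t\le t_\nu(1/2)}W_1(\mu^\nu_t,\sigma)\to0 .$$
Fix $s\le1/2$ and let $T=t_\nu(s)$. The map $\phi_T$ is homotopic to the identity, so it is onto. Given a token, choose a probe with the same direction at time $T$.

Let $\alpha(t)$ be the distance between their directions and $\Delta(t)$ the distance between their norms. Then $\alpha(T)=0$ and $\Delta(0)\le R$. Both norms are comparable to $1+t$. The equations $\dot r=\langle\theta,B\rangle$ and $\dot\theta=\mathbf P_\theta B/r$, together with (8), give
$$\Delta(t)\le R+C\delta_\nu\int_0^t\alpha(u)\,du,\qquad\alpha(t)\le C\delta_\nu\int_t^T\Big(\frac{\alpha(u)}{1+u}+\frac{\Delta(u)}{(1+u)^2}\Big)du .$$
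Put $\Xi=\sup_{t\le T}\sqrt{1+t}\,\alpha(t)$. The first inequality gives $\Delta(t)\le R+C\delta_\nu\Xi\sqrt{1+t}$. The second then gives $\Xi\le C\delta_\nu(\Xi+R)$. Hence $\alpha(0)=O(\delta_\nu)$.

So every token satisfies $\theta(T)=\psi_s(\theta(0))+o(1)$, uniformly over tokens. Both $\mu^\nu_0$ and $\mu^\nu_T$ tend to $\sigma$, so $(\psi_s)_\#\sigma=\sigma$ for all $s\le1/2$. This gives (a). ∎

## D Proof of Theorem 4.2

For **Pre-LN** and **Peri-LN**, choose $p_0$ separating the four inputs as in Appendix B. Then apply Theorem 3.1 with $Y=0$ or $Y=\pi J\theta$, according to the sign.

Since **sqrt-scaling** is a time change of **Post-LN**, it remains to treat **Post-LN**. As in Chen et al. (2025), we view small $\beta$ as a perturbation of the Kuramoto model. The key step is an invariant cone argument. It shows that two inputs cannot produce different maps without also producing different means.

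Suppose there are prompts and depths $T$ for which the error tends to zero. Speeds are at most $1$, so eventually $T\ge1$. Constants $C$ and $O(\cdot)$ are independent of $\beta\le1$ and of the prompt, and $o(1)$ refers to this sequence at fixed $\beta$.

Write $M=\int p\,d\mu$ and $\Sigma=\int pp^\top d\mu$. Expanding the exponential gives $A_\mu=M+\tilde A_\mu$, with
$$\|\tilde A_\mu\|_{C^1}\le C\beta,\qquad\|\tilde A_\mu-\tilde A_{\mu'}\|_\infty\le C\beta\,W_1(\mu,\mu').\tag{9}$$

*Step 1. The tokens are nearly stationary.* Fix one of the inputs. The energy $\mathcal E(\mu)=\iint e^{\beta\langle p,p'\rangle}d\mu\,d\mu$ satisfies
$$\frac d{dt}\mathcal E(\mu_t)\ge2\beta e^{-\beta}\int|\mathbf P_\theta A_{\mu_t}|^2d\mu_t .$$
The measure $\mu_T=(\phi_T)_\#\mu_0$ is within $o(1)$ of a rotation of $\mu_0$. So the total gain of energy is $o(1)$.

The integral on the right is uniformly Lipschitz in $t$, and $T\ge1$. Hence it tends to zero uniformly on $[0,T]$, and so does $\dot M$. Along a subsequence, all limit points of the measures $\mu_t$, $t\le T$, are therefore stationary and have the same energy.

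*Step 2. The mean stays small.* Let $\mu$ be stationary with $|M|>C_0\beta$, for a large constant $C_0$. By (9), the two maps $\pm A_\mu/|A_\mu|$ are contractions of $\mathbb S$. Their fixed points are the only zeros of $\mathbf P_\theta A_\mu$, so $\mu$ is supported on at most two points. Two distinct atoms are stationary only if they are antipodal. Hence
$$\mathcal E(\mu)=\cosh\beta+|M|^2\sinh\beta .$$
The limiting energy thus allows at most one value $M_*>C_0\beta$ of $|M|$. By continuity in $t$, along a subsequence either $\sup_t|M_t|\le2C_0\beta$, or $|M_t|\to M_*$ uniformly.

In the second case, let $z=\langle\theta,M_t/|M_t|\rangle$ for a probe. Then
$$\dot z\ge M_*(1-z^2)-C\beta-o(1).$$
If $C_0$ is large, this is at least some $c>0$ for $z\in[0,1/2]$. So $\phi_T$ maps the hemisphere $\{z\ge0\}$ into the cap $\{z\ge\min(c,1/2)\}$. This is impossible for maps converging to a rotation.

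Thus $|M_t|\le C\beta$ on $[0,T]$ for all four inputs. By (9), the velocity fields are $O(\beta)$ in $C^1$.

*Step 3. A persistent spectral gap.* Choose $i\in\{1,2\}$ such that the prompt has second moment at most $1/2$ along $e_i$. We compare the input $e_i$ with the input $-e_i$, and use primes for the latter. Let $S_t=I-\Sigma_t$. The expansion
$$\mathcal E=1+\beta|M|^2+\tfrac12\beta^2\|\Sigma\|_F^2+O(\beta^3)$$
and Steps 1 and 2 show that $\|\Sigma_t\|_F^2$ varies by $O(\beta)+o(1)$. Recall that $\Sigma_t$ is positive semidefinite with trace $1$. For small $\beta$ there are two cases.

- If $\|\Sigma_0\|_F^2\le0.75$, then $\|\Sigma_t\|_F^2\le0.81$ throughout. So $S_t\succeq0.1\,I$. Set $\rho_0=0.05$.
- Otherwise $\|\Sigma_t\|_F^2\ge0.7$ throughout. One eigenvalue of $\Sigma_t$ is then at least $0.7$, and the others are at most $0.3$. Set $\rho_0=0.4$.

In both cases $\rho_0$ is at distance at least $0.05$ from the spectrum of $S_t$, for all $t\le T$.

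*Step 4. An invariant cone.* Let $N$ be the total number of tokens, and put
$$v=M_t-M_t',\qquad W=\|\phi_t-\phi'_t\|_\infty+\frac2N,\qquad\rho=\frac{\langle v,S_tv\rangle}{|v|^2}.$$
Matching the prompt tokens gives $W_1(\mu_t,\mu_t')\le W$. Moreover, $\dot M=SM+\int\mathbf P_\theta\tilde A_\mu\,d\mu$. With (9) and Step 2, this gives
$$\dot v=Sv+O(\beta W),\qquad\dot S=O(\beta),\qquad\dot W\le|v|+C\beta W,$$
where $\dot W$ is an upper Dini derivative.

Initially $v=2e_i/N$, so $W=|v|$. Step 2 gives $1/N=O(\beta)$, and hence $\rho\ge1/2-O(\beta)>\rho_0$ at $t=0$.

We claim that the conditions $\rho>\rho_0$ and $W<40|v|$ persist on $[0,T]$. On the part of the boundary where $\rho=\rho_0$,
$$\dot\rho=\frac{2|(S-\rho_0)v|^2}{|v|^2}+O(\beta)\ge2(0.05)^2-C\beta>0 .$$
On the part where $W=40|v|$,
$$\frac d{dt}\log\frac W{|v|}\le\frac1{40}-\rho_0+C\beta<0 .$$
Both inequalities hold once $\beta_0$ is small enough, which proves the claim.

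Therefore $W(T)\le40|v(T)|\le C\beta$. But the two targets are at distance $2$, so $W(T)\ge2-o(1)$. For small $\beta_0$ this is a contradiction. ∎
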